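# A short convergence proof for a filter trust-region method for feasibility problems with expensive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Kaiser and Thekale for their derivative-free filter trust-region method. We assume smooth problem functions, bounded evaluation points, models that are valid in the current trust region, bounded curvature constants, and a trial point routine that succeeds for small radii. Then every limit point is first-order critical for the least-squares objective, and the residual tends to zero if the filter is updated infinitely often. The main observation is that, after the last filter update, the objective minus a multiple of its squared gradient norm never increases. This replaces the usual subsequence argument. The step length hypothesis of the original theorem is not needed. If invalid models are admitted, an example shows that the theorem fails for the original radius update. The same proof then applies after a standard safeguard, provided that model improvement does not stall.

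**Keywords:** feasibility problem, derivative-free, multidimensional filter, trust-region, global convergence

## 1 Introduction

We consider systems

$$c_{\mathcal E}(x,u(x))=0,\qquad c_{\mathcal I}(x,u(x))\le 0, \tag{ES}$$

in which $u:\mathbb R^n\to\mathbb R^m$ is expensive to evaluate, while $c_{\mathcal E}:\mathbb R^{n+m}\to\mathbb R^p$ and $c_{\mathcal I}:\mathbb R^{n+m}\to\mathbb R^q$ are cheap. Write $[t]_+=\max(0,t)$ and let $\|\cdot\|$ denote the Euclidean or spectral norm. With

$$\vartheta(x,v):=\begin{pmatrix}c_{\mathcal E}(x,v)\\ [c_{\mathcal I}(x,v)]_+\end{pmatrix},\qquad f(x,v):=\tfrac12\|\vartheta(x,v)\|^2,\qquad \varphi(x):=f(x,u(x)),$$

the solutions of (ES) are the zeros of $\varphi$. Kaiser and Thekale [8] minimize $\varphi$ by a filter trust-region method in which only $u$ is modeled. Their main result, Theorem 1 of [8], says that all limit points are critical for $\varphi$, and that the residual tends to zero if infinitely many entries are added to the filter. A later version of their work is [7]; all our references are to [8].

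The proof in [8] combines a componentwise estimate of the model error with a filter theorem from [5] and the theory of Chapter 9 of [2]. Standard proofs that all limit points of a trust-region method are critical have two stages. They first show that the gradient norm has lower limit zero. They then exclude oscillations by following the iterates over many steps, either between two interlaced subsequences, as in Thomas [12] and [2, Theorem 6.4.6], or until they leave a ball, as in [9, Theorem 4.6]. Later derivative-free analyses [4, 6] use the subsequence argument, and the recent framework [10] refers to [2, 9] for this stage. The short analysis in [1] bounds the time until a first small gradient, which does not control all limit points.

Our aim is to remove the second stage. An inequality for a single step (Lemma 4) shows beforehand that the gradient norm converges, and one contradiction then identifies the limit. We need no interlaced subsequences, no separate theorem for finitely many successful iterations, and no external convergence result. We are not aware of this monotonicity argument in the trust-region literature. It can be viewed as a one-step form of the estimate in [9, Theorem 4.6], and the device of first proving that a power of a function converges is familiar from Barbălat-type lemmas [11]. The other ingredients are known ideas in shortened form: the compactness argument for the filter [5], the comparison of true and model gradients through the criticality test (see [6, Lemma 3.4]), and the classical lower bound on the radius [2].

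Two points about the hypotheses need care. First, the theorem in [8] assumes validity of the models (Assumption 1 there), and we keep this hypothesis. Since the algorithm has provisions for invalid models, one might read that assumption as a mere definition. On that reading the theorem is false, and we prove a corrected version. Second, [8] uses a uniform bound on the curvature constants in its model decrease condition without listing it. We state this bound and show that it cannot be omitted.

Section 2 recalls the method and Section 3 contains the proof. Section 4 treats the two points just raised, and Section 5 concludes.

## 2 The filter trust-region method

### 2.1 Models and filter

For $\delta>0$ let $\mathcal Q(y,\delta):=\{x:\|x-y\|_\infty\le\delta\}$. Fix $\kappa_{\rm u},\kappa_{\rm gu}>0$. A differentiable model $\tilde u$ of $u$ is *valid* in $\mathcal Q(y,\delta)$ if $\tilde u(y)=u(y)$ and

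$$\|u(x)-\tilde u(x)\|\le\kappa_{\rm u}\delta^2,\qquad \|\nabla u(x)-\nabla\tilde u(x)\|\le\kappa_{\rm gu}\delta\qquad\text{for all }x\in\mathcal Q(y,\delta). \tag{1}$$

Iteration $k$ has an iterate $x_k$, a radius $\delta_k$ and a differentiable model $m_k^u$. We abbreviate

$$\mathcal Q_k:=\mathcal Q(x_k,\delta_k),\qquad \psi_k(x):=f(x,m_k^u(x)),\qquad g_k:=\nabla\psi_k(x_k),$$

$$\vartheta_k:=\vartheta(x_k,u(x_k)),\qquad f_k:=\varphi(x_k),\qquad \pi_k:=\|\nabla\varphi(x_k)\|.$$

The *filter* is a list of vectors in $\mathbb R^{p+q}$. Let $w=|\vartheta(x,u(x))|$, taken componentwise. The point $x$ is *acceptable* if for every filter entry $w'$ there is an index $i$ with

$$w_i\le w'_i-\gamma_\vartheta\min(\|w\|,\|w'\|). \tag{2}$$

Adding $x$ to the filter means inserting $w$ and deleting the old entries $w'$ with $w'\ge w$ componentwise.

### 2.2 The trial point

A trial point $x_k^+$ must achieve the model decrease

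$$d_k:=\psi_k(x_k)-\psi_k(x_k^+)\ \ge\ \kappa\|g_k\|\min\left(\frac{\|g_k\|}{\beta_k},\delta_k\right). \tag{3}$$

Here $\kappa\in(0,1)$ is fixed and $\beta_k>0$ bounds the curvature of $\psi_k$ in $\mathcal Q_k$. The trial point has to lie in $\mathcal Q_k$ only when a flag RESTRICT is true.

### 2.3 The algorithm

The parameters satisfy $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $0<\eta_1<\eta_2<1$, $0<\alpha<1$, $\mu>0$ and $0<\gamma_\vartheta<(p+q)^{-1/2}$.

**Algorithm 1** (Kaiser and Thekale [8])

**Step 0: (Start)** Choose $x_0$, $\delta_0=\delta_{\rm ref}>0$ and a model. The filter is empty and RESTRICT is false.

**Step 1: (Criticality)** Stop if $\vartheta_k=0$, or if $\|g_k\|$ is zero or below a tolerance for a sufficiently accurate model. If the model is not valid in $\mathcal Q(x_k,\mu\|g_k\|)$, make it valid in $\mathcal Q(x_k,\alpha\mu\|g_k\|)$, recompute $g_k$ and repeat this step.

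**Step 2: (Trial point)** Look for $x_k^+$ satisfying (3), and lying in $\mathcal Q_k$ if RESTRICT is true. If none is found, $k$ is a *failure iteration*: put $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_0\delta_k$, set RESTRICT to true, improve the model and begin iteration $k+1$.

**Step 3: (Evaluation)** Let $\rho_k=(f_k-\varphi(x_k^+))/d_k$. Put $\mathcal X_k=\{x_k^+\}$ if $\rho_k\ge\eta_1$, and $\mathcal X_k=\{x_k\}$ otherwise.

**Step 4: (Improvement)** If $\rho_k<\eta_2$ and $m_k^u$ is invalid in $\mathcal Q_k$, construct an improved model $m_{k+1}^u$. Points evaluated for this purpose may be added to $\mathcal X_k$.

**Step 5: (Candidate)** Let $\hat x_k$ minimize $\varphi$ over $\mathcal X_k$, and let $\hat\rho_k=(f_k-\varphi(\hat x_k))/d_k$.

**Step 6: (Acceptance)** Apply the first case that fits.

- *Successful iteration:* $\hat x_k\in\mathcal Q_k$ and $\hat\rho_k\ge\eta_1$. Put $x_{k+1}=\hat x_k$ and set RESTRICT to false.
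- *Filter iteration:* $\hat x_k$ is acceptable. Put $x_{k+1}=\hat x_k$, add it to the filter and set RESTRICT to false.
- *Rejected iteration:* put $x_{k+1}=x_k$ and set RESTRICT to true.

**Step 7: (Radius)** If $x_k^+\notin\mathcal Q_k$, put $\delta_{k+1}=\delta_k$. Otherwise, first reset $\delta_{\rm ref}=\delta_k$ in case $\hat\rho_k\ge\eta_1$ or $m_k^u$ is valid in $\mathcal Q_k$, and then choose

$$\frac{\delta_{k+1}}{\delta_{\rm ref}}\in\begin{cases}[\gamma_0,\gamma_1]&\text{if }\hat\rho_k<\eta_1,\\ [\gamma_1,1]&\text{if }\eta_1\le\hat\rho_k<\eta_2,\\ [1,\gamma_2]&\text{if }\hat\rho_k\ge\eta_2.\end{cases}$$

Begin iteration $k+1$.

We consider any run that generates an infinite sequence $\{x_k\}$; the stopping tolerance plays no role and may be zero. From now on $m_k^u$ is the model with which Step 2 is entered. All we use about Step 1 is that

$$g_k\neq0\quad\text{and}\quad m_k^u\text{ is valid in }\mathcal Q(x_k,\mu\|g_k\|). \tag{4}$$

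In particular, $d_k>0$ whenever a trial point is found.

## 3 Convergence analysis

**Assumption 1** *(Valid models)* For every $k$, the model $m_k^u$ is valid in $\mathcal Q_k$.

**Assumption 2** *(Smoothness)* The functions $u$, $c_{\mathcal E}$ and $c_{\mathcal I}$ are twice continuously differentiable.

**Assumption 3** *(Bounded evaluation points)* All points at which $u$ is evaluated lie in a closed ball $\Omega$.

**Assumption 4** *(No failure for small radii)* For each $\varepsilon>0$ there is an $\varepsilon_{\rm mdc}>0$ such that no iteration with $\|g_k\|>\varepsilon$ and $\delta_k\le\varepsilon_{\rm mdc}$ is a failure iteration.

**Assumption 5** *(Bounded curvature constants)* $\beta:=\sup_k\beta_k<\infty$.

Assumptions 1–4 are contained in Assumptions 1, 4, 5 and 7 of [8]. Assumption 5 is implicit in Lemma 3 of [8], whose lower bound on the radius does not depend on $\beta_k$. We use none of the other hypotheses of [8].

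The function $\frac12[t]_+^2$ has the Lipschitz derivative $[t]_+$. By Assumption 2, $f$ and $\varphi$ therefore have locally Lipschitz gradients. By compactness there is an $L>0$ such that, for $x,y\in\Omega$ and $\|v-u(x)\|\le\kappa_{\rm u}$,

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le L\|x-y\|_\infty,\qquad \|\nabla_vf(x,v)\|\le L. \tag{5}$$

We begin with the filter. Its analysis is short because Algorithm 1 is monotone even at filter iterations.

**Lemma 1** *The sequence $\{f_k\}$ is nonincreasing. If there are infinitely many filter iterations, then $\vartheta_k\to0$.*

**Proof:** The set $\mathcal X_k$ contains $x_k$ or a trial point with $\rho_k>0$. Hence $\varphi(\hat x_k)\le f_k$, and so $f_{k+1}\le f_k$. Thus $\|\vartheta_k\|$ decreases to some $\sigma\ge0$.

Let $w^1,w^2,\dots$ be the vectors inserted in the filter. Each comes from an iterate, so $\sigma\le\|w^j\|\le\|\vartheta_0\|$. Let $j<l$. An entry is deleted only in favor of one that is componentwise no larger, so when $w^l$ was tested the filter contained some $w'\le w^j$. By (2), there is an $i$ with

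$$w^l_i\le w'_i-\gamma_\vartheta\sigma\le w^j_i-\gamma_\vartheta\sigma .$$

The vectors $w^j$ are thus bounded and pairwise at distance at least $\gamma_\vartheta\sigma$. If there are infinitely many, then $\sigma=0$. □

Next we estimate the model error. The gradients have to be compared only at $x_k$, where the model interpolates $u$.

**Lemma 2** *Let Assumptions 2 and 3 hold.*

*(a) For all $k$ we have $\pi_k\le\kappa_{\rm g}\|g_k\|$, where $\kappa_{\rm g}:=1+L\kappa_{\rm gu}\mu$.*

*(b) If $m_k^u$ is valid in $\mathcal Q_k$, $\delta_k\le1$ and $x_k^+\in\mathcal Q_k$, then $|1-\rho_k|\le L\kappa_{\rm u}\delta_k^2/d_k$.*

**Proof:** By (4), $m_k^u(x_k)=u(x_k)$. The chain rule gives

$$\nabla\varphi(x_k)-g_k=\big(\nabla u(x_k)-\nabla m_k^u(x_k)\big)^{\top}\nabla_vf(x_k,u(x_k)).$$

By (1), (4) and (5), this vector has norm at most $L\kappa_{\rm gu}\mu\|g_k\|$, which proves (a).

For (b), $\psi_k(x_k)=f_k$ gives $(1-\rho_k)d_k=f(x_k^+,u(x_k^+))-f(x_k^+,m_k^u(x_k^+))$. The second arguments are at distance at most $\kappa_{\rm u}\delta_k^2\le\kappa_{\rm u}$, so the mean value theorem and (5) give the claim. □

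The classical lower bound on the radius follows.

**Lemma 3** *Let Assumptions 1–5 hold. If $\liminf_k\pi_k>0$, then $\inf_k\delta_k>0$.*

**Proof:** By Lemma 2(a), there are $\varepsilon>0$ and $K$ with $\|g_k\|>\varepsilon$ for $k\ge K$. Put

$$\bar\delta:=\min\left(1,\ \varepsilon_{\rm mdc},\ \frac\varepsilon\beta,\ \frac{(1-\eta_2)\kappa\varepsilon}{L\kappa_{\rm u}}\right).$$

Let $k\ge K$ and $\delta_k\le\bar\delta$. By Assumption 4, a trial point is found. If $x_k^+\notin\mathcal Q_k$, the radius is unchanged. If $x_k^+\in\mathcal Q_k$, then $d_k\ge\kappa\varepsilon\delta_k$ by (3), and Lemma 2(b) gives $\rho_k\ge\eta_2$. Hence $\hat x_k=x_k^+$, $\hat\rho_k\ge\eta_2$ and $\delta_{k+1}\ge\delta_k$.

So for $k\ge K$ the radius decreases only when it exceeds $\bar\delta$. Since the models are valid, we always have $\delta_{k+1}\ge\gamma_0\delta_k$. By induction, $\delta_k\ge\min(\delta_K,\gamma_0\bar\delta)$ for all $k\ge K$. □

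We now come to the main observation: a successful step can lower $\pi_k^2$ by at most a fixed multiple of the decrease in $f_k$.

**Lemma 4** *Let Assumptions 2, 3 and 5 hold. There is a $c>0$ such that every successful iteration satisfies*

$$f_k-f_{k+1}\ge c\,\pi_k\min(\pi_k,L\delta_k). \tag{6}$$

*If there are only finitely many filter iterations, then $2f_k-c\pi_k^2$ is nonincreasing after the last of them, and $\{\pi_k\}$ converges.*

**Proof:** At a successful iteration $f_k-f_{k+1}\ge\eta_1d_k$. Thus (3) and Lemma 2(a) give (6) with

$$c:=\frac{\eta_1\kappa}{\kappa_{\rm g}}\min\left(\frac1{\kappa_{\rm g}\beta},\frac1L\right).$$

Moreover $x_{k+1}\in\mathcal Q_k$, so (5) and $\pi_{k+1}\ge0$ give $\pi_k-\pi_{k+1}\le\min(\pi_k,L\delta_k)$. Therefore

$$c\,(\pi_k^2-\pi_{k+1}^2)\le2c\,\pi_k(\pi_k-\pi_{k+1})\le2(f_k-f_{k+1}).$$

At failure iterations and rejected iterations $x_{k+1}=x_k$, and all three expressions vanish. Hence $2f_k-c\pi_k^2$ is nonincreasing after the last filter iteration. It is bounded because $x_k\in\Omega$, so it converges. By Lemma 1, $\{f_k\}$ converges too, and hence so does $\{\pi_k\}$. □

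It remains to identify the limit.

**Theorem 1** *Let Assumptions 1–5 hold, and let Algorithm 1 generate an infinite sequence $\{x_k\}$. Then $\nabla\varphi(x^*)=0$ at every limit point $x^*$. If there are infinitely many filter iterations, then also $\|\vartheta(x_k,u(x_k))\|\to0$.*

**Proof:** If there are infinitely many filter iterations, then $\vartheta_k\to0$ by Lemma 1. Every limit point is then a zero of the nonnegative function $\varphi$, and hence critical.

Otherwise $\{\pi_k\}$ converges by Lemma 4, and it suffices to show that its limit is zero. Suppose that the limit is positive. Then $\inf_k\delta_k>0$ by Lemma 3. By (6), each sufficiently late successful iteration lowers $f_k\ge0$ by at least a fixed positive amount, so only finitely many iterations are successful.

Consequently, all late iterations are failures or are rejected, and RESTRICT is eventually always true. Consider an iteration $k$ in this final stretch. If it is a failure, then $\delta_{k+1}=\gamma_0\delta_k$. If not, then $x_k^+\in\mathcal Q_k$. As the model is valid, Step 4 adds no points, so $\hat x_k\in\{x_k,x_k^+\}\subset\mathcal Q_k$. Since $k$ is not successful, $\hat\rho_k<\eta_1$, and Step 7 gives $\delta_{k+1}\le\gamma_1\delta_k$. Thus $\delta_k\to0$, a contradiction. □

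This is Theorem 1 of [8], without its additional hypothesis (12) that $\|x_k^+-x_k\|/\delta_k$ be eventually bounded. That hypothesis is unnecessary because a trial point outside $\mathcal Q_k$ leaves the radius unchanged and can become an iterate only through the filter. The proof also uses no second derivatives of $\varphi$, which need not exist when (ES) contains inequalities.

## 4 On the assumptions for the models

### 4.1 Two examples

In both examples $n=m=p=1$, $q=0$, $u(x)=x$ and $c_{\mathcal E}(x,v)=v$, so that $\varphi(x)=x^2/2$. We take $x_0=4$, $\kappa=\frac12$ and $\kappa_{\rm u}=\kappa_{\rm gu}=1$, together with the values $\gamma_1=0.25$, $\eta_1=0.2$, $\eta_2=0.9$, $\mu=0.5$ and $\alpha=0.9$ recommended in [8]. Only a bounded interval is involved, so the functions can be flattened far from the origin if global bounds are wanted. In both runs all iterations are successful and all trial points lie in $\mathcal Q_k$.

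**Example 1** *(Assumption 5 cannot be omitted)* Take $m_k^u=u$, $\delta_k=1$, $\beta_k=2^{k+2}$ and $x_k^+=x_k-2^{-k}$. Then $x_k=2+2^{1-k}$ and $d_k\ge\frac12x_k2^{-k}\ge\frac12x_k^2/\beta_k$. So (3) holds and $\rho_k=1$. The iterates converge to the noncritical point $2$.

**Example 2** *(Assumption 1 cannot be omitted)* When asked for a model valid in $\mathcal Q(y,\delta)$, let the improvement routine return

$$\tilde u(x)=y+\big(1+\min(1,\delta)\big)(x-y),$$

adding no points to $\mathcal X_k$. This model satisfies (1), so validity can always be attained in one improvement step. We claim that

$$\delta_k=\tfrac12\,4^{-k},\qquad x_{k+1}=x_k-\delta_k,\qquad m_k^u(x)=x_k+2(x-x_k)$$

describes a run of Algorithm 1 with $\beta_k=4$. Note that $x_k>10/3$ for all $k$.

The model $m_k^u$ is valid in $\mathcal Q(x_k,\delta)$ exactly when $\delta\ge1$. Since $\mu|g_k|=x_k$, it passes Step 1, but it is invalid in $\mathcal Q_k$. The point $x_k^+=x_k-\delta_k$ minimizes $\psi_k$ over $\mathcal Q_k$, and

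$$d_k=2\delta_k(x_k-\delta_k)\ge x_k\delta_k,\qquad \rho_k=\frac12+\frac{\delta_k}{4(x_k-\delta_k)}\in(\eta_1,\eta_2).$$

Thus (3) holds, the iteration is successful, and Step 7 permits $\delta_{k+1}=\delta_k/4$.

Step 4 produces the model of slope $1+\delta_k$ centered at $x_k$. Its value at $x_{k+1}$ is $x_{k+1}-\delta_k^2\ne u(x_{k+1})$, so it is invalid in every box centered at $x_{k+1}$. The corresponding gradient is $(1+\delta_k)(x_{k+1}-\delta_k^2)>3$. The next Step 1 therefore requests validity at a radius larger than $3\alpha\mu>1$, and receives the model of slope $2$ centered at $x_{k+1}$. This proves the claim.

The iterates converge to the noncritical point $10/3$. Apart from validity in $\mathcal Q_k$, this run meets Assumption 5 and every hypothesis of Theorem 1 of [8].

### 4.2 Admitting invalid models

In Example 2, Step 7 keeps reducing the radius on the evidence of invalid models. The usual remedy in derivative-free optimization is to forbid such reductions, see [3, Chapter 10] and [6, Algorithm 2.1].

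**Step 7′: (Safeguarded radius)** If $m_k^u$ is valid in $\mathcal Q_k$, apply Step 7. Otherwise choose any $\delta_{k+1}\ge\delta_k$ if iteration $k$ is successful, and put $\delta_{k+1}=\delta_k$ if it is not.

**Assumption 6** *(No stalling)* There is no infinite sequence of consecutive iterations with the same $x_k$, the same $\delta_k$, and models that are all invalid in $\mathcal Q_k$.

This expresses that model improvement at a fixed point and radius eventually succeeds and is not undone by Step 1. Under Assumption 1 it holds trivially, and Steps 7 and 7′ coincide.

**Theorem 2** *Let Assumptions 2–6 hold, and let Algorithm 1 with Step 7′ in place of Step 7 generate an infinite sequence $\{x_k\}$. Then both conclusions of Theorem 1 hold.*

**Proof:** Lemmas 1, 2 and 4 use neither Assumption 1 nor the radius update. The proof of Lemma 3 remains correct, since Assumption 4 does not refer to validity and Step 7′ never reduces the radius for an invalid model. We can therefore follow the proof of Theorem 1 up to its final stretch of iterations, in which $x_k$ is constant. There, failure iterations and iterations with a valid model give $\delta_{k+1}\le\gamma_1\delta_k$ as before, and all other iterations leave the radius unchanged. By Assumption 6, the former occur infinitely often. Hence $\delta_k\to0$, which is the same contradiction. □

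## 5 Conclusion

Under Assumptions 1–5, the convergence of Algorithm 1 follows from two monotone sequences. The first is the objective value, which reduces the analysis of the filter to a packing argument. The second is $2f_k-c\pi_k^2$, which forces the gradient norm to converge once the filter is no longer updated. The classical bound on the radius then shows that the limit is zero. Invalid models can defeat the original radius update, but with Step 7′ and Assumption 6 the same argument covers them as well.
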